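# A short proof of the individual lower bound in nonparametric pattern recognition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Antos's theorem that, for "cubic" classes of regression functions, every positive sequence of smaller order than $n^{-\beta/(2\beta+d)}$ is an individual lower rate of convergence in pattern recognition. The earlier proof analyzes a testing problem for each sign of a random regression function and concludes with Fatou's lemma. We erase a whole scale of the function at once and apply the Cauchy–Schwarz inequality. The same argument shows that the lower bound holds almost surely as well as in expectation.

**Keywords:** Individual lower rates, classification, change of measure.

## 1 Introduction

Consider an observation $X\in\mathbb R^d$ with distribution $\mu$ and a binary label $Y$, whose values we write as $-1$ and $+1$. Put $\eta(x)=\mathbf P\{Y=1\mid X=x\}$ and $f=\eta-1/2$, so that
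$$\mathbf P\{Y=y\mid X=x\}=\tfrac12+yf(x),\qquad y=\pm1 .$$
We call $\eta$ the regression function, and write $\|\cdot\|_q$ for the norm of $L_q(\mu)$. A decision function $g:\mathbb R^d\to\{-1,1\}$ errs with probability $L(g)=\frac12-\int fg\,d\mu$. The least possible value is the Bayes error $L^*=\frac12-\|f\|_1$. Hence
$$L(g)-L^*=\int(|f|-fg)\,d\mu, \tag{1}$$
and the integrand is nonnegative.

A rule $g_n(x)=g_n(x,D_n)$ is a measurable decision function built from the first $n$ terms $D_n$ of a sequence $(X_1,Y_1),(X_2,Y_2),\dots$ of independent copies of $(X,Y)$. Its error probability $L_n=L(g_n)$ is a function of $D_n$. We ask how fast $\mathbf EL_n-L^*$ can tend to zero when the distribution of $(X,Y)$ is unknown but fixed. For smooth regression functions this was answered by Antos [1]. Our purpose is to reach his answer by a shorter route.

## 2 Lower bounds

With no restriction on the distribution, every sequence of rules can be forced to converge arbitrarily slowly (Devroye, Györfi and Lugosi [7, Chapter 7]). For a restricted class $\mathcal D$ of distributions there are two kinds of lower bound, depending on whether the unfavorable distribution may change with $n$.

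**Definition 1** *Positive numbers $a_n$ form a* **minimax lower rate** *for $\mathcal D$ when*
$$\limsup_{n\to\infty}\ \inf_{g_n}\ \sup_{(X,Y)\in\mathcal D}\frac{\mathbf EL_n-L^*}{a_n}>0,$$
*and an* **individual lower rate** *for $\mathcal D$ when*
$$\inf_{\{g_n\}}\ \sup_{(X,Y)\in\mathcal D}\ \limsup_{n\to\infty}\frac{\mathbf EL_n-L^*}{a_n}>0 .$$

From now on $\beta>0$ and
$$a_n=n^{-\frac{\beta}{2\beta+d}} .$$
Yang [12] identified $a_n$ as the minimax rate of classification for the usual classes of smoothness $\beta$. Individual rates go back to Birgé's work on density estimation [4]. They were obtained for concept learning by Antos and Lugosi [3], who also bound tail probabilities, and for regression by Antos, Györfi and Kohler [2] (see also [8, Chapter 3]). More recently they have been studied under the name of universal learning rates [5, 9].

Let $\mu$ be uniform on $[0,1]^d$. Given a function class $\mathcal F_\beta$, write $\mathcal D_\beta$ for the set of distributions with $X\sim\mu$ and $\eta\in\mathcal F_\beta$. The two examples treated in [1] are as follows, where $\Delta_zF(x)=F(x+z)-F(x)$ and $\lambda$ is Lebesgue measure.

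**Definition 2** *Fix $1\le q\le\infty$, an integer $R\ge0$, $0<\alpha\le1$, $M_0>1/2$ and $M_1,\dots,M_R>0$, and put $\beta=R+\alpha$. A function $F$ on $\mathbb R^d$ belongs to $\mathrm{Lip}_{\beta,d}$ when*
$$\|D^\gamma F\|_q\le M_{|\gamma|}\quad(|\gamma|\le R),\qquad \|\Delta_zD^\gamma F\|_{L_q(\lambda)}\le M_R\|z\|^\alpha\quad(|\gamma|=R,\ z\in\mathbb R^d).$$

The first norm is taken on the cube, as in the proofs in [1], so that the constant $1/2$ belongs to the class.

**Definition 3** *Fix $M>1/2$, positive integers $R_i$ and $0<\beta_i\le R_i$, and define $\beta$ by $\sum_{i=1}^d\beta/\beta_i=d$. A function $F$ on $[0,1]^d$ belongs to $V_{\beta,d}$ when*
$$\|F\|_\infty\le M,\qquad \|\Delta_{\delta e_i}^{R_i}F\|_{L_2(\lambda)}\le M\delta^{\beta_i}\quad(\delta>0,\ 1\le i\le d).$$
*Here $e_i$ is the $i$th coordinate vector, and each difference is integrated over the set where it is defined.*

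The theorem uses only the following property of the class.

**Assumption 1** *There are constants $K,K_1,K_2>0$ with this property. For every positive sequence $\{p_j\}$ with sum $1$, there are measurable functions $m_{j,k}$ $(j\ge1,\ 1\le k\le S_j)$ with values in $[0,1/4]$, vanishing outside pairwise disjoint sets $A_{j,k}\subset[0,1]^d$ of measure $p_j^d$, such that*
$$\|m_{j,k}\|_1\ge Kp_j^{\beta+d},\qquad \|m_{j,k}\|_2^2\le K_1p_j^{2\beta+d},\qquad K_2p_j\le S_jp_j^d\le p_j, \tag{2}$$
*and, for every choice of signs $c_{j,k}=\pm1$,*
$$\eta^{(c)}=\frac12+\sum_{j,k}c_{j,k}m_{j,k}\in\mathcal F_\beta .$$

We call the $m_{j,k}$ *bumps*. Assumption 1 of [1] implies this one: it asks in addition that, for each $j$, the sets be translates of one brick and the bumps translates of one function.

The first assertion below is the main result of [1], Theorem 2 there.

**Theorem 1** *Suppose that $\mathcal F_\beta$ satisfies Assumption 1, and that $b_n>0$ and $b_n\to0$. Then $\{b_na_n\}$ is an individual lower rate for $\mathcal D_\beta$. More precisely, there are integers $n_1<n_2<\cdots$ such that, for every sequence of rules, some distribution in $\mathcal D_\beta$ satisfies both*
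$$\lim_{t\to\infty}\frac{\mathbf EL_{n_t}-L^*}{b_{n_t}a_{n_t}}=\infty\qquad\text{and}\qquad\lim_{t\to\infty}\frac{L_{n_t}-L^*}{b_{n_t}a_{n_t}}=\infty\quad\text{a.s.} \tag{3}$$

REMARK 1. In the 1999 version of [1], the display in Theorem 2 has the exponent $-2\beta/(2\beta+d)$, whereas the discussion and the proof have $-\beta/(2\beta+d)$. We prove the latter, stronger statement. The almost sure part of (3) is not in [1].

The theorem yields the minimax bound and the bounds for the two examples, both known from [1] (see [12] for the minimax case).

**Corollary 1** *Under Assumption 1, $\{a_n\}$ is a minimax lower rate for $\mathcal D_\beta$.*

**Corollary 2** *The conclusions of Theorem 1 and Corollary 1 hold for $\mathrm{Lip}_{\beta,d}$ and for $V_{\beta,d}$.*

REMARK 2. We keep Antos's random regression function, with independent signs and mass $2^{-t}$ on the $t$th scale. His analysis of it has four stages:

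1. A projection turns the rule into an estimate of each sign.
2. A study of the posterior odds bounds the Bayes error for one sign, given the $X_i$.
3. Two applications of Jensen's inequality remove the conditioning.
4. Fatou's lemma, justified by a matching upper bound on a truncated risk, selects one distribution for infinitely many $n$.

The regression proofs in [2, 8] follow the same plan. Quoting Assouad's lemma would shorten the first three stages, but the sign-by-sign testing would then sit in the proof of that lemma. The resulting bound on an average risk would also still need the fourth stage.

The proof below has none of these stages. If one scale is erased from the regression function, the sample is independent of the signs on that scale, so a rule correlates well with them only with exponentially small probability. By the Cauchy–Schwarz inequality, the probability stays exponentially small when the scale is restored. These probabilities can then be summed over the scales.

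Comparing a model with one in which data and parameter are independent is a known method for minimax and Bayes bounds at a fixed sample size. See the $\chi^2$ bounds of Chen, Guntuboyina and Zhang [6] and the strong converse of Venkataramanan and Johnson [11]. What we add is its use on one scale at a time, with the other scales left in place, which gives the individual bound directly.

## 3 Proofs

We begin with the estimate for one scale. The function $u$ will stand for all the other scales.

**Lemma 1** *Let $\varphi_1,\dots,\varphi_N$ take values in $[0,1/2]$ and vanish outside pairwise disjoint sets of measure $\tau$, and let $u$, with $|u|\le1/2$, vanish on these sets. Let $s,\sigma>0$ satisfy*
$$\sum_l\|\varphi_l\|_1\ge2s,\qquad \sum_l\|\varphi_l\|_2^2\le\sigma^2 .$$
*Put $v=\sum_lC_l\varphi_l$, where the $C_l$ are independent fair signs. Given these signs, draw $D_n$ with regression function $\frac12+u+v$. Then, for every rule,*
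$$\mathbf P\{L_n-L^*<s\}^2\le\exp\Big(4n\sigma^2-\frac{s^2}{2\tau\sigma^2}\Big).$$

PROOF. Restricting the integral in (1) to $\{v\ne0\}$ gives $L_n-L^*\ge2s-\int vg_n\,d\mu$. So it suffices to bound the probability of
$$G=\Big\{\int vg_n\,d\mu>s\Big\}.$$

Let $\mathbf Q$ be the law under which the signs $C=(C_l)$ are as before, but $D_n$ is drawn independently of them with regression function $\frac12+u$. Since $uv=0$, we have $\frac12+y(u+v)=(\frac12+yu)(1+2yv)$. Thus the law $\mathbf P$ of $(C,D_n)$ has density $W=\prod_{i\le n}(1+2Y_iv(X_i))$ with respect to $\mathbf Q$, and
$$\mathbf E_{\mathbf Q}\{W^2\mid C\}=\Big(1+8\int uv\,d\mu+4\|v\|_2^2\Big)^n\le e^{4n\sigma^2}.$$

Under $\mathbf Q$, given $D_n$, the integral $\int vg_n\,d\mu=\sum_lC_lw_l$ is a sum of independent fair signs with fixed weights $w_l=\int\varphi_lg_n\,d\mu$. These satisfy $w_l^2\le\tau\|\varphi_l\|_2^2$. Hoeffding's argument [10], with $\theta=s/(\tau\sigma^2)$ and $\cosh x\le e^{x^2/2}$, gives
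$$\mathbf Q\{G\mid D_n\}\le e^{-\theta s}\prod_l\cosh(\theta w_l)\le e^{-s^2/(2\tau\sigma^2)} .$$

The lemma follows from the Cauchy–Schwarz inequality
$$\mathbf P\{G\}^2=\big(\mathbf E_{\mathbf Q}\{WI_G\}\big)^2\le\mathbf E_{\mathbf Q}\{W^2\}\,\mathbf Q\{G\}.\qquad\square$$

PROOF OF THEOREM 1. Put $\kappa=(KK_2/(8K_1))^2$. For $t\ge1$ and a positive integer $r_t$, set
$$h_t=\frac{2^{-t}}{r_t},\qquad n_t=\big\lfloor\kappa h_t^{-(2\beta+d)}\big\rfloor,\qquad s_t=\tfrac12KK_2\,2^{-t}h_t^\beta .$$
If $t$ is fixed and $r_t\to\infty$, then $s_t/a_{n_t}$ has a positive limit, while $b_{n_t}\to0$. We can therefore choose $r_t\ge t$, for $t=1,2,\dots$ in turn, so that $0<n_1<n_2<\cdots$ and
$$s_t\ge t\,b_{n_t}a_{n_t}. \tag{4}$$

Apply Assumption 1 to the sequence $\{p_j\}$ whose $t$th block consists of $r_t$ copies of $h_t$. Its sum is $\sum_t2^{-t}=1$. By (2), the sets $A_{j,k}$ of block $t$ have total measure between $K_22^{-t}$ and $2^{-t}$. Hence the bumps of this block satisfy the hypotheses of Lemma 1 with
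$$s=s_t,\qquad\sigma^2=K_12^{-t}h_t^{2\beta},\qquad\tau=h_t^d .$$
For these values
$$4n_t\sigma^2\le4K_1\kappa\,2^{-t}h_t^{-d},\qquad\frac{s^2}{2\tau\sigma^2}=8K_1\kappa\,2^{-t}h_t^{-d},\qquad 2^{-t}h_t^{-d}\ge r_t\ge t .$$

Now fix the rules, and let $\pi_t(c)$ be the probability that $L_{n_t}-L^*<s_t$ when the regression function is $\eta^{(c)}$. Let $C=(C_{j,k})$ consist of independent fair signs. Lemma 1, applied conditionally on the signs outside block $t$, gives $\mathbf E\pi_t(C)\le e^{-2K_1\kappa t}$. These bounds are summable, so for some $c$ (indeed for almost every $c$)
$$\sum_t\pi_t(c)<\infty .$$
For this $c$ and all large $t$, we have $\mathbf EL_{n_t}-L^*\ge(1-\pi_t(c))s_t\ge s_t/2$. By the Borel–Cantelli lemma, almost surely $L_{n_t}-L^*\ge s_t$ for all large $t$. Both limits in (3) now follow from (4). $\square$

PROOF OF COROLLARY 1. If the claim failed, there would be rules $g_n$ and a positive sequence $b_n\to0$ with $\mathbf EL_n-L^*\le b_na_n$ for all $n$ and all distributions in $\mathcal D_\beta$. This contradicts (3). $\square$

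PROOF OF COROLLARY 2. We verify Assumption 1. The bricks and the rescaled bumps are those of [1]. Starting from an infinitely differentiable bump lets us check membership in both classes by pointwise estimates.

For $\mathrm{Lip}_{\beta,d}$ put $\beta_i=\beta$. In both cases $\sum_i\beta/\beta_i=d$, so some $\beta_i$, say $\beta_1$, is at most $\beta$. Cut the cube along the first axis into slabs of thickness $p_1,p_2,\dots$. The open brick $\prod_i(0,p_j^{\beta/\beta_i})$ has volume $p_j^d$ and fits into the $j$th slab. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, a grid of disjoint translates $A_{j,k}$ fills at least a fraction $2^{-d}$ of that slab.

Fix a nonzero $C^\infty$ function $\psi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$. For $0<\epsilon\le1/4$, let $m_{j,k}$ be the translate to $A_{j,k}$ of
$$\epsilon\,p_j^\beta\,\psi\big(x_1p_j^{-\beta/\beta_1},\dots,x_dp_j^{-\beta/\beta_d}\big).$$
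Then (2) holds with $K=\epsilon\|\psi\|_1$, $K_1=\epsilon^2\|\psi\|_2^2$ and $K_2=2^{-d}$.

Each derivative of $\psi$ is bounded. So, with a constant $B$ depending only on $\psi$ and the class, we have for $\mathrm{Lip}_{\beta,d}$
$$|D^\gamma m_{j,k}|\le B\epsilon p_j^{\beta-|\gamma|}\le B\epsilon\qquad(|\gamma|\le R),$$
$$|\Delta_zD^\gamma m_{j,k}|\le B\epsilon p_j^\alpha\min(1,\|z\|/p_j)\le B\epsilon\|z\|^\alpha\qquad(|\gamma|=R),$$
and for $V_{\beta,d}$
$$|m_{j,k}|\le\epsilon,\qquad|\Delta_{\delta e_i}^{R_i}m_{j,k}|\le B\epsilon p_j^\beta\min\big(1,\delta p_j^{-\beta/\beta_i}\big)^{R_i}\le B\epsilon\delta^{\beta_i}.$$
In the first case the series for $\eta^{(c)}$ may be differentiated termwise $R$ times. Indeed, the supports are disjoint and $p_j^{\beta-R}\to0$, so the differentiated series converge uniformly.

A difference of order $\ell\ge0$ evaluates a function at $\ell+1$ points. Applied to $\eta^{(c)}-\frac12$ or one of its derivatives, it therefore involves at most $\ell+1$ bumps at each $x$, and it vanishes outside $\ell+1$ translates of the cube. Each of its $L_q(\lambda)$ norms is thus at most $(\ell+1)^2$ times the corresponding rightmost bound above. Since $M_0,M>1/2$, a sufficiently small $\epsilon$, independent of $\{p_j\}$ and $c$, puts every $\eta^{(c)}$ in the class. $\square$
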